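\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dirnorm}[1]{\left\lVert#1\right\rVert_{\mathrm{Dir}}}
\newcommand{\munorm}[1]{\left\lVert#1\right\rVert_{\mu}}

\title{The Temporal Difference Error is a Partial Derivative\\
for Reversible Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ollivier proved that, under a reversible policy, the mean step of temporal
difference (TD) learning is a gradient step, whatever the function
approximator. The loss is a mixture of the squared Dirichlet and $L^2$
norms of the error on the value function.

We give a simpler proof. The derivative of this loss with respect to the
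value at \emph{one state} can be read off its definition, and is a multiple
of the mean TD error at that state. The theorem follows by the chain rule.
Earlier proofs go through an identity between the loss and the quadratic
form of an operator; this step is not needed. The same calculation covers
the discounted and undiscounted cases.
\end{abstract}

Temporal difference learning \cite{Sut88} adjusts the estimated value of a
state towards a target built from the estimated value of the next state.
The target is held fixed during the update, although it depends on the
parameters. As a result, TD does not in general follow the gradient of any
loss \cite{Bar93}, and with a nonlinear approximator it can diverge
\cite{TVR97}.

Reversible policies are an exception. For these, Ollivier
\cite[Theorem~1]{Oll18} showed that the mean TD step is a gradient step on
an explicit \emph{mixed norm} of the error. This norm has since been used to
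analyze non-reversible policies, with linear approximators \cite{LO21} and
with neural networks \cite{TPO23}.

The proof in \cite{Oll18} rewrites the Dirichlet norm as the quadratic form
of $\Id-P$, where $P$ is the transition matrix, and differentiates this form
using self-adjointness. The shortest version we know of is the matrix
argument of Brandfonbrener and Bruna \cite[\S2]{BB20}. It yields the loss as
the quadratic form of a matrix, and the same rewriting is then required to
recognize the mixed norm.

Here we leave the loss as it is defined, a sum of squares, and vary the
value of a single state. TD holds the value of the next state fixed, and a
partial derivative holds the values of all other states fixed: under
reversibility the two give the same result. This proves
Theorem~\ref{thm:main} from the definitions, with no lemma.
Section~\ref{sec:discussion} compares the proofs step by step.

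Differentiating an energy at one vertex is a classical idea: it is how
Kirchhoff's current law is obtained from the power dissipated in an
electrical network (see \cite{DS84} for networks and reversible chains). For
TD, the closest precedent is in Penedones et al.\ \cite[\S2.2]{PVM18}. For a
particular walk on the nonnegative integers with zero rewards, they note
that setting the partial derivatives of the mixed norm to zero gives back
the fixed-point equations of TD. They use this to illustrate Ollivier's
theorem. Our observation is that the calculation proves the theorem in full.

\section{Notation and Background}
\label{sec:notation}

\paragraph{Value functions.}
We use the setting of \cite{Oll18}: a finite Markov decision process (MDP)
with a fixed policy. One step of the policy from a state $s$ produces a next
state $s'$, with probability $P(s,s')$, and a random reward $r$ with finite
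mean $R(s)$. We write $\E[\,\cdot\mid s]$ for the expectation over $s'$ and
$r$, which need not be independent.

For a discount factor $0\leq\gamma<1$, the value function is
$V:=\sum_{t\geq0}\gamma^tP^tR$. Splitting off the first term gives the
Bellman equation
\begin{equation}
\label{eq:bellman}
\E[V(s)-\gamma V(s')\mid s]=\E[r\mid s].
\end{equation}

\paragraph{The TD step.}
Let $V_\theta$ be any family of functions on states that is differentiable
in the parameter $\theta$. The \emph{TD error} and the \emph{TD step} of a
transition are
\begin{equation}
\label{eq:td}
\delta_\theta:=r+\gamma V_\theta(s')-V_\theta(s),
\qquad
\Delta\theta:=\delta_\theta\,\partial_\theta V_\theta(s).
\end{equation}
If $s$ is drawn from a probability distribution $\mu$, the mean step is
\begin{equation}
\label{eq:mean}
\E\,\Delta\theta
=\sum_s\mu(s)\,\E[\delta_\theta\mid s]\,\partial_\theta V_\theta(s).
\end{equation}

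\paragraph{Reversibility.}
The policy is \emph{reversible} with respect to $\mu$ if
\begin{equation}
\label{eq:rev}
\mu(s)P(s,s')=\mu(s')P(s',s)\qquad\text{for all }s,s'.
\end{equation}
Such a $\mu$ is stationary, as one sees by summing over $s'$. We do not
require $P$ to be irreducible or aperiodic, or $\mu$ to be positive.

\paragraph{The mixed norm.}
The Dirichlet (semi)norm and the $L^2$ norm of a function $f$ on states are
given by
\begin{equation}
\label{eq:norms}
\dirnorm{f}^2:=\frac12\sum_{s,s'}\mu(s)P(s,s')\bigl(f(s)-f(s')\bigr)^2,
\qquad
\munorm{f}^2:=\sum_s\mu(s)f(s)^2.
\end{equation}
The loss is the squared mixed norm
\begin{equation}
\label{eq:loss}
L(f):=\gamma\dirnorm{f}^2+(1-\gamma)\munorm{f}^2.
\end{equation}
We view it as a polynomial with one variable $f(s)$ for each state.

\section{The TD Error as a Partial Derivative}
\label{sec:main}

The main result of \cite{Oll18} says that, on average, TD moves $\theta$ in
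the direction of steepest descent of $L(V_\theta-V)$.

\begin{thm}[Ollivier]
\label{thm:main}
In a finite MDP, let $V$ be the value function, with discount factor
$0\leq\gamma<1$, of a policy that is reversible with respect to $\mu$. For
every differentiable family $V_\theta$, the TD step from a state $s\sim\mu$
satisfies
\begin{equation}
\label{eq:main}
\E\,\Delta\theta=-\frac12\,\partial_\theta\Bigl(
\gamma\dirnorm{V_\theta-V}^2+(1-\gamma)\munorm{V_\theta-V}^2\Bigr).
\end{equation}
\end{thm}

The idea is that the Dirichlet term pulls the error $f(s)$ towards the next
error $f(s')$ with strength $\gamma$, while the $L^2$ term pulls it towards
$0$ with strength $1-\gamma$. Together they pull it towards $\gamma f(s')$,
which is what TD does on average.

\begin{proof}
Fix a state $s$. In $\dirnorm{f}^2$, the variable $f(s)$ enters only through
the squares $(f(s)-f(s'))^2$ with $s'\neq s$. Each of them occurs once in
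each direction, so by \eqref{eq:rev} its total coefficient is
$\mu(s)P(s,s')$. Hence
\begin{equation}
\label{eq:partial}
\begin{aligned}
\frac12\,\frac{\partial L}{\partial f(s)}
&=\gamma\sum_{s'}\mu(s)P(s,s')\bigl(f(s)-f(s')\bigr)+(1-\gamma)\,\mu(s)f(s)\\
&=\mu(s)\,\E[f(s)-\gamma f(s')\mid s].
\end{aligned}
\end{equation}
At $f=V_\theta-V$ this equals $-\mu(s)\,\E[\delta_\theta\mid s]$, by
\eqref{eq:bellman}. Multiply by $\partial_\theta V_\theta(s)$ and sum over
$s$: the chain rule gives
$\frac12\,\partial_\theta L(V_\theta-V)=-\E\,\Delta\theta$.
\end{proof}

The condition $\gamma<1$ served only to define $V$, so the undiscounted
theorem of \cite{Oll18} follows too. Let $\bar R:=\sum_s\mu(s)R(s)$ be the
average reward. A \emph{relative value function} is a solution $U$ of
\begin{equation}
\label{eq:relative}
\E[U(s)-U(s')\mid s]=\E[r-\bar R\mid s].
\end{equation}
The series $\sum_{t\geq0}P^t(R-\bar R)$ used in \cite{Oll18} is such a
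solution whenever it converges.

\begin{thm}[Ollivier]
\label{thm:relative}
In a finite MDP, let $U$ be a relative value function of a policy that is
reversible with respect to $\mu$. For every differentiable family
$U_\theta$, and $s\sim\mu$,
\begin{equation}
\E\Bigl[\bigl(r-\bar R+U_\theta(s')-U_\theta(s)\bigr)\,
\partial_\theta U_\theta(s)\Bigr]
=-\frac12\,\partial_\theta\dirnorm{U_\theta-U}^2.
\end{equation}
\end{thm}

\begin{proof}
Equation \eqref{eq:relative} is \eqref{eq:bellman} with $\gamma=1$, reward
$r-\bar R$ and $V=U$. Apply the proof above to these data.
\end{proof}

\paragraph{Non-reversible policies.}
For an arbitrary distribution $\mu$, let
$J(s,s'):=\mu(s)P(s,s')-\mu(s')P(s',s)$ be the net flow from $s$ to $s'$. The
total coefficient in the proof becomes $\mu(s)P(s,s')-\frac12J(s,s')$, and
nothing else changes. Thus, with $f=V_\theta-V$,
\begin{equation}
\E\,\Delta\theta=-\frac12\,\partial_\theta L(f)
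+\frac\gamma2\sum_{s,s'}J(s,s')\bigl(f(s')-f(s)\bigr)\,
\partial_\theta V_\theta(s).
\end{equation}
For stationary $\mu$, this recovers the decomposition of TD into a symmetric
and an antisymmetric part that underlies \cite{BB20} and \cite{LO21}.

\section{Infinite State Spaces}
\label{sec:infinite}

The theorems of \cite{Oll18} are stated for finite MDPs, and their proofs
are now complete. A footnote there points out that finiteness is not
essential, and the same is true of our argument. On a continuous space one
cannot vary the value of a single state, but one can still pair the two
directions of a transition. This is the standard symmetrization for an
exchangeable pair of random variables.

On a general measurable state space, draw a transition $(s,s',r)$ with
$s\sim\mu$. Reversibility now means that $(s,s')$ and $(s',s)$ have the same
law, and \eqref{eq:norms} reads $\dirnorm{f}^2=\frac12\E[(f(s)-f(s'))^2]$ and
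$\munorm{f}^2=\E[f(s)^2]$.

\begin{prop}
Suppose that the policy is reversible, that $r$ is square-integrable, and
that $V\in L^2(\mu)$ satisfies \eqref{eq:bellman} almost everywhere, with
$0\leq\gamma\leq1$. If $\theta\mapsto V_\theta$ is a differentiable map from
$\mathbb{R}^d$ to $L^2(\mu)$, with derivative $\partial_\theta V_\theta$,
then \eqref{eq:main} holds.
\end{prop}

\begin{proof}
Put $f:=V_\theta-V$ and $g:=\partial_\theta V_\theta$. Both $s$ and $s'$ have
law $\mu$, so the random variables $f(s)$ and $f(s')$ are differentiable in
mean square, with derivatives $g(s)$ and $g(s')$. Therefore
\begin{align*}
\frac12\,\partial_\theta L(f)
={}&\frac\gamma2\,\E\bigl[(f(s)-f(s'))\,g(s)\bigr]
+\frac\gamma2\,\E\bigl[(f(s')-f(s))\,g(s')\bigr]\\
&+(1-\gamma)\,\E\bigl[f(s)\,g(s)\bigr].
\end{align*}
The first two terms are equal by reversibility, so the total is
$\E[(f(s)-\gamma f(s'))\,g(s)]$. Conditioning on $s$ and using
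\eqref{eq:bellman} turns this into
$-\E[\delta_\theta\,g(s)]=-\E\,\Delta\theta$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph{Comparison with the matrix proof.}
Let $A:=\operatorname{diag}(\mu)(\Id-\gamma P)$ and $f:=V_\theta-V$. In its
most compact form, the earlier proof of Theorem~\ref{thm:main} has three
steps.
\begin{enumerate}
\item By the Bellman equation,
$\E\,\Delta\theta=-(\partial_\theta f)^{\top}Af$.
\item By reversibility $A$ is symmetric, so
$\partial_\theta(f^{\top}Af)=2(\partial_\theta f)^{\top}Af$.
\item One has $f^{\top}Af=L(f)$. For this, expand the squares in
\eqref{eq:norms}:
\begin{align*}
\dirnorm{f}^2={}&\frac12\sum_s\mu(s)f(s)^2
+\frac12\sum_{s'}\Bigl(\sum_s\mu(s)P(s,s')\Bigr)f(s')^2\\
&-\sum_{s,s'}\mu(s)P(s,s')f(s)f(s').
\end{align*}
Then merge the first two sums using stationarity of $\mu$, and combine the
result with the $L^2$ term.
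\end{enumerate}
Steps 1 and 2 are the argument of \cite[\S2]{BB20}. They show that TD is the
gradient descent of some loss, and we claim no simplification of that weaker
statement. The theorem also identifies the loss, and this takes Step~3, for
which \cite{Oll18} quotes the Dirichlet form identity from the Markov chain
literature.

Our proof keeps one use of the Bellman equation and one differentiation. It
has no Step~3: no square is expanded, the stationarity equation is never
invoked, and no auxiliary matrix or inner product is introduced. For
reversible policies the identity of Step~3 becomes a by-product. Indeed,
multiplying \eqref{eq:partial} by $f(s)$ and summing over $s$ gives
$f^{\top}Af$ on the right, and $L(f)$ on the left because $L$ is homogeneous
of degree two.

\paragraph{On the weights in the mixed norm.}
The calculation also finds the weights if they are not known in advance. For
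a loss $a\dirnorm{f}^2+b\munorm{f}^2$, the last expression in
\eqref{eq:partial} becomes $\mu(s)\,\E[(a+b)f(s)-af(s')\mid s]$. Matching the
coefficients with those of $f(s)-\gamma f(s')$ gives $a=\gamma$ and
$b=1-\gamma$.

In electrical terms, join any two distinct states $s,s'$ by a conductance
$\gamma\mu(s)P(s,s')$, and join each state $s$ to the ground by a conductance
$(1-\gamma)\mu(s)$. Reversibility says that a wire has the same conductance
seen from either end. If the voltages are the errors $V_\theta-V$, then $L$
is the dissipated power and $\mu(s)\,\E[\delta_\theta\mid s]$ is the net
current arriving at $s$ through these wires.

\paragraph{Conclusion.}
Under a reversible policy, the mean TD error at a state, weighted by the
probability of that state, is $-\frac12$ times the partial derivative of the
loss with respect to the value at that state. This fact does not involve the
parameterization, and Ollivier's theorem follows from it by the chain rule.

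\end{document}
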